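# The normalized maximum likelihood clustering criterion counts well-separated Gaussian clusters correctly only up to dimension three

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) clustering criterion selects the partition of a sample that has the shortest code. We determine whether it finds the true number $K$ of clusters when the data comes from a well-separated Gaussian mixture in $\mathbb R^d$, the cluster parameters range over a large compact set, and any number of clusters is allowed. The criterion is strongly consistent for almost every such mixture if and only if $d\le3$ or $K\le4$. For equal weights and covariances, it is consistent exactly when the centres span at most three dimensions and their Delaunay subdivision is a triangulation. The failure is caused by spurious clusters at points where several true clusters meet. Each holds a positive fraction of the data, and there can be $\binom K5$ or more of them. A lower bound on the standard deviations, of the order of the inverse separation, restores consistency in every dimension, and this order is sharp. The same results hold for penalized classification likelihood and for Bayesian maximum a posteriori partitions.

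## 1. Introduction

The minimum description length principle turns clustering into a coding problem. One encodes the cluster labels and then the data of each cluster, and prefers the clustering with the shortest total code [1]. Luosto, Kontkanen and Luosto [2] derived the NML code for labels when no cluster is empty. They used it in a criterion that chooses the clustering and the number of clusters together. NML codes for Gaussian clusters with a restricted parameter range were developed in [3].

Related criteria include the integrated completed likelihood (ICL) [4], its exact version [5], cross-entropy clustering [6] and the maximum a posteriori (MAP) partition of a Dirichlet process mixture [7]. Criteria that assign each point to one cluster have long been known to give biased parameter estimates [8]. The closest limit theorems are those of Gallegos and Ritter [9], of Baudry [10], and of Rajkowski [7], who treats a fixed covariance and bounded data. They describe the limit, including the number of clusters, as the optimum of a population criterion.

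To our knowledge it has not been determined when this optimum has the true number of clusters. Overlapping components may be merged [7, 10], but one would expect enough separation to give the right answer. For penalized mixture likelihood, which sums over the labels, consistent order estimation is known even without a bound on the order [11].

We show that for the criterion of [2] the expectation is correct in dimensions one, two and three, and false from dimension four on. The reason is as follows. Where $m$ true clusters meet, committing to one label wastes $\log m$ nats per point. A tiny additional cluster recovers this loss at a price of $\log(1/\kappa_d)$ nats per point, where

$$\kappa_r=\frac{s^se^{-s}}{\Gamma(s+1)},\qquad s=1+\frac r2. \tag{1}$$

Generically at most $d+1$ clusters meet. For $d=3$ the saving is $1.386$ and the price is $1.410$. For $d=4$ the saving is $1.609$ and the price is $1.496$. Most of our work goes into proving that, when this trade is unprofitable, no other partition with a wrong number of clusters can win.

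Section 2 defines the criterion and the data model, and Section 3 adds two related criteria. Section 4 reduces the choice of a clustering to a variational problem. The main results, Theorems 2–4, are stated and proved in Section 5. Section 6 discusses their scope.

## 2. The NML of a Gaussian clustering

Logarithms are natural, and $\log_+=\max(\log,0)$. Let $\phi_\theta$ be the Gaussian density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)$. The Gaussian NML needs a restricted parameter range, and we take

$$\Theta=\{(\mu,\Sigma):\ |\mu|\le M,\ \ \sigma^2I\preceq\Sigma\preceq M^2I\}.$$

A cluster of $m$ points is encoded with the density $f_m=D_m^{-1}\max_{\theta\in\Theta}\prod_{i=1}^m\phi_\theta(x_i)$, where $D_m$ is the normalizing constant.

A *clustering* $\mathbf c$ is a partition of $\{1,\dots,n\}$ into nonempty sets $A_1,\dots,A_k$ of sizes $n_1,\dots,n_k$. Let $\hat\theta_l\in\Theta$ maximize the likelihood of cluster $l$, and call $u_l=(n_l/n)\phi_{\hat\theta_l}$ its *fitted component*. Put

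$$L(\mathbf c)=\prod_{l=1}^k\prod_{i\in A_l}u_l(x_i),\qquad C_1(k,n)=\frac{n!}{n^n}\sum_{\substack{m_1+\dots+m_k=n\\ m_1,\dots,m_k\ge1}}\ \prod_{l=1}^k\frac{m_l^{m_l}}{m_l!}.$$

Up to a factor that does not depend on $\mathbf c$, criterion (8) of [2] is

$$g(\mathbf c)=\frac{k!}{C_1(k,n)\prod_lD_{n_l}}\,L(\mathbf c). \tag{2}$$

A *selected* clustering is any maximizer of $g$ over all clusterings with $1\le k\le n$. Its number of clusters is $\hat k_n$.

We use the result of [2, Lemma 4] that $C_1(k,n)$ is increasing in $k$ for $k\le n/4$. We also need the elementary bounds

$$e^{-k}\le C_1(k,n)\le n^k,\qquad 1\le D_m\le D_{m+1}\le D_1D_m,\qquad D_m=e^{o(m)}. \tag{3}$$

For the first, every term of $C_1$ is a probability, and the term $(1,\dots,1,n-k+1)$ is at least $e^{1-k}$. The second follows by integrating out the last point. For the third, given $\xi>0$, cover $\Theta$ by finitely many sets on each of which $\int\sup_\theta\phi_\theta\le1+\xi$. Then $D_m=O((1+\xi)^m)$.

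The function $\bar\phi=\max_\theta\phi_\theta=D_1f_1$ equals $(2\pi\sigma^2)^{-d/2}$ for $|x|\le M$. Since $|x-\mu|^2\ge|x|^2/2-M^2$, it is everywhere at most this constant times $\exp(1/2-|x|^2/(4M^2))$. Hence

$$f_1\le A_d\,\phi_{(0,2M^2I)}, \tag{4}$$

where $A_d$ depends only on $d$.

We now describe the data. A *shape* consists of positive weights $\pi_1,\dots,\pi_K$ with sum one, distinct centres $a_j\in\mathbb R^d$ and positive definite matrices $\Sigma_j$. Given a separation $R>0$, let

$$p_j=\pi_j\phi_{(Ra_j,\Sigma_j)},\qquad p=\sum_jp_j,\qquad p_*=\max_jp_j,\qquad Q_j(y)=\tfrac12(y-a_j)^T\Sigma_j^{-1}(y-a_j).$$

The points $x_1,x_2,\dots$ are independent with density $p$. A *setting* $(R,\sigma,M)$ is *$B$-admissible* if

$$R\ge B,\qquad 0<\sigma\le1/B,\qquad BR\le M\le e^{R^2/B}.$$

For large $B$, the components are thus well separated and their parameters lie well inside $\Theta$. The setting stays fixed as $n\to\infty$.

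The positive constants $c$ and $C$ depend only on the shape, except in the proofs of Lemma 1 and Theorem 1. There they may also depend on the setting and the criterion.

## 3. Two related criteria

All our theorems hold for (2) and for both of the following criteria.

### 3.1. Penalized classification likelihood

Let $g(\mathbf c)=e^{-kb_n}L(\mathbf c)$ with $0\le b_n=o(n)$. This includes penalties of BIC type. For $b_n=0$ it is the criterion of cross-entropy clustering [6].

### 3.2. Bayesian scores for a partition

Let $\nu$ be a probability measure with support $\Theta$, and let $F(A)=\int\prod_{i\in A}\phi_\theta(x_i)\,d\nu(\theta)$. For $\beta\ge0$ put

$$g(\mathbf c)=\lambda_{n,k}\prod_l\Gamma(n_l+\beta)F(A_l).$$

We assume that $\lambda_{n,k}>0$, that $\lambda_{n,k+1}/\lambda_{n,k}$ is bounded above, and that $n!\lambda_{n,k}=e^{o(n)}$ for each fixed $k$. The Dirichlet process has $\beta=0$ and $\lambda_{n,k}=\alpha^k\Gamma(\alpha)/\Gamma(n+\alpha)$. The exact ICL with prior $\nu$ has $\beta>0$ and $\lambda_{n,k}=\Gamma(k\beta)/(\Gamma(\beta)^k\Gamma(n+k\beta))$. By Stirling's formula,

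$$g(\mathbf c)=\lambda_{n,k}\Big(\frac ne\Big)^n\prod_l\gamma_{n_l}\Big(\frac{n_l}n\Big)^{n_l}F(A_l),\qquad \gamma_m\asymp m^{\beta-1/2}. \tag{5}$$

For the other two criteria we set $\beta=0$.

**Lemma 1.** *a) Uniformly over all clusterings,*
$$g(\mathbf c)\le e^{o(n)}\,k!\,(e/D_1)^k\,L(\mathbf c)\prod_ln_l^\beta .$$
*b) Almost surely, $g(\mathbf c)\ge e^{-o(n)}L(\mathbf c)$ uniformly over clusterings with a bounded number of clusters.*

*Proof.* For (2), both claims follow from (3). For the other criteria, a) follows from (5) or the definition, because $C^k\le e^{CD_1}k!\,D_1^{-k}$.

Only b) for (5) remains. If $\theta\in\Theta$ is within distance $\xi$ of $\hat\theta_l$, then $|\log(\phi_\theta/\phi_{\hat\theta_l})(x)|\le C\xi(1+|x|^2)$. By compactness, the $\nu$-measure of a ball of radius $\xi$ centred in $\Theta$ is bounded below. Use $\sum_i(1+|x_i|^2)=O(n)$ and let $\xi\to0$. □

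## 4. A variational problem for the selected clustering

A *component* is a function $v=w\phi_\theta$ with $w>0$ and $\theta\in\Theta$. A *background* is a function $v=wf_1$. In both cases $|v|=w$ is called the mass. A *family* is a finite nonempty list $U$ of components, and an *extended family* may also contain one background. Define

$$h_U=\max_{u\in U}u,\qquad \Phi(U)=\int p\log h_U+1-\sum_{u\in U}|u|.$$

Let $\Phi^*$ be the supremum of $\Phi$ over families. A family that attains it is *optimal*. Rescaling a family to total mass one does not decrease $\Phi$, and for such families $\Phi$ is the population criterion familiar from [6, 9].

Define the *gain* of $v$ against a positive function $h$ by

$$G(v\mid h)=\frac1{|v|}\int p\log_+\frac vh,\qquad G(v)=G(v\mid p_*).$$

It is decreasing in $h$, and

$$\Phi(U\cup\{v\})=\Phi(U)+|v|\big(G(v\mid h_U)-1\big). \tag{6}$$

The gain plays the role that Lindsay's gradient function [12] has for mixture likelihood.

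Let $\varepsilon=e^{-c_0R^2}$, where $c_0>0$ depends on the shape and is fixed in Lemma 3. Put $\omega(x)=\exp(\varepsilon(1+|x|^2))$. A *core* is a family $u_1,\dots,u_K$ such that the mass, mean and covariance of $u_j$ are within $\varepsilon$ of those of $p_j$, and $p_j/\omega\le u_j\le\omega p_j$.

**Theorem 1.** *Fix a shape and let $B$ be large enough. For every $B$-admissible setting there is $\eta_0>0$ such that the following holds almost surely for all large $n$. Every cluster of a selected clustering has at least $\eta_0n$ points, the fitted components contain a core, and $\hat k_n$ is the size of some optimal family.*

The proof needs three lemmas. For a positive multiple $v$ of any Gaussian density $\phi_{(\mu,\Sigma)}$, write $S=\Sigma^{1/2}$ and

$$q_j(z)=\log\frac v{p_j}(\mu+Sz)=q_j(0)+z^TS\Sigma_j^{-1}(\mu-Ra_j)+\tfrac12z^T(S\Sigma_j^{-1}S-I)z. \tag{7}$$

Let $Z$ be standard normal in $\mathbb R^d$, and let $\psi(t)=\max(t,0)e^{-t}$. Then

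$$G(v)=\mathbb E\Big[\sum_je^{-q_j(Z)}\max\big(\min_iq_i(Z),0\big)\Big]\le\sum_j\mathbb E\,\psi(q_j(Z)). \tag{8}$$

Fix a norm on the polynomials of degree at most two.

**Lemma 2.** *For each $\alpha>0$ there is $C_\alpha$ such that $\mathbb P(|q(Z)|\le t)\ge\alpha$ implies $\|q\|\le C_\alpha t$. In particular, $\mathbb E\psi(q(Z))\to0$ as $\|q\|\to\infty$.*

*Proof.* Otherwise there are polynomials $q^{(m)}$ of norm one with $\mathbb P(|q^{(m)}(Z)|\le1/m)\ge\alpha$. A limit point is a nonzero polynomial that vanishes with probability at least $\alpha$, which is impossible. The second claim follows because $\psi$ is bounded and vanishes at $\pm\infty$. □

**Lemma 3.** *For small $c_0$ and large $B$, every extended family $U$ with $\Phi(U)\ge\Phi^*-e^{-R^2}$ contains a core.*

*Proof.* The functions $p_1,\dots,p_K$ form a family, so

$$\int p\log p-\Phi^*\le\int p\log\frac p{p_*}\le K\int(p-p_*)\le K\sum_{i<j}\int\min(p_i,p_j)\le Ce^{-cR^2}.$$

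Let $O_j$ be the unit ball about $Ra_j$, and put $\delta=\varepsilon^4$. For small $c_0$ we have $\int p\log p-\Phi(U)\le\delta$, and $\log(p/p_j)\le\delta$ on $O_j$.

Write $h=h_U$. Since $p\log(p/h)-p+h\ge(\sqrt p-\sqrt h)^2$, we get

$$\int(\sqrt p-\sqrt h)^2+\int\Big(\sum_{u\in U}u-h\Big)\le\delta. \tag{9}$$

Put $\Delta(u)=\int\min\{u,(\sqrt p-\sqrt u)^2\}$. At each point one member of $U$ equals $h$ and the others sum to $\sum u-h$. Hence $\sum_u\Delta(u)\le\delta$.

Fix $j$ and let $\alpha=\frac18\int_{O_j}p_j$, which does not depend on $R$. For large $B$, (9) gives $\sum|u|\le2$ and $\sum_u\int_{O_j}u\ge7\alpha$. In the last sum, the background contributes at most $\alpha$ by (4). The components with $\int_{O_j}u<\alpha|u|$ contribute at most $2\alpha$, and those with $\Delta(u)>\delta|u|/\alpha$ at most $\alpha$. So some component $u$ satisfies

$$\int_{O_j}u\ge\alpha|u|,\qquad \Delta(u)\le\delta|u|/\alpha .$$

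Draw a point from $u/|u|$. By Markov's inequality, with probability at least $\alpha/2$ it lies in $O_j$ and satisfies $|\log(u/p)|\le C\sqrt\delta$. By Lemma 2, the polynomial $q_j$ of $u$ has norm at most $C\sqrt\delta$.

The quadratic, linear and constant terms of (7) now show in turn that the covariance, mean and mass of $u$ are within $C\sqrt\delta$ of those of $p_j$. They also give $|\log(u/p_j)(x)|\le CR^2\sqrt\delta\,(1+|x|^2)$. Finally, $CR^2\sqrt\delta\le\varepsilon$ for large $B$. □

**Lemma 4.** *Let $h'$ be the maximum of a core, and let $v$ be a component or a background. As $B\to\infty$, uniformly in the setting, the core and $v$,*

$$\frac1{|v|}\int p\,\Big|\log_+\frac v{h'}-\log_+\frac v{p_*}\Big|\to0.$$

*If $v$ is a background, then also $G(v\mid h')\to0$ uniformly.*

*Proof.* The function $\log_+$ is 1-Lipschitz, $|1/h'-1/p_*|\le(\omega-1)/p_*$, and $p\le Kp_*$. So the expression is at most $K\int(\omega-1)v/|v|$. This tends to zero because $\varepsilon M^2\to0$, where we use (4) for a background.

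By (4), the gain $G(wf_1)$ is at most $A_d$ times the gain of $A_dw\phi_{(0,2M^2I)}$. For the latter function, the quadratic terms in (7) diverge as $M\to\infty$, whatever $w$ is. Apply (8) and Lemma 2. □

*Proof of Theorem 1.* Put $H=\bar\phi\,\omega^2/p_*$. By (4), $\int pH\le KD_1\int f_1\omega^2<\infty$ for large $B$. If $h'$ is the maximum of a core, then $G(w\phi_\theta\mid h')\le\int_{\{H>1/w\}}pH$. Together with Lemma 4, this lets us choose $0<\eta_0<\min_j\pi_j/2$ so that

$$G(v\mid h')\le\tfrac12\quad\text{for all backgrounds and all components of mass below }\eta_0. \tag{10}$$

Let $\mathbf c$ be a selected clustering. Call a cluster *large* if it has at least $\eta_0n$ points. Let $V$ be the list of fitted components of the large clusters. Let $T$ be the union of the other clusters, and $t=|T|$. We first show that $t=o(n)$, and then that $t=0$.

*A lower bound for the score.* Take a family $U$ of total mass one, and assign each point to its largest component. The resulting clustering has $L\ge\prod_ih_U(x_i)$. Apply Lemma 1 b) and the strong law to a sequence of families with $\Phi\to\Phi^*$. Almost surely,

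$$n^{-1}\log g(\mathbf c)\ge\Phi^*-o(1). \tag{11}$$

*An upper bound for the score.* Fix $\eta<\eta_0$ so small that $\eta'=e^{\beta+2}D_1\eta$ satisfies $2\eta'\le e^{-R^2}$. Suppose that $\mathbf c$ has $s$ singletons, and $t'$ points in clusters whose size is in $[2,\eta n)$. In Lemma 1 a) use $k!\le s!\,n^{k-s}$, and group the factors as follows.

- The singletons together contribute at most $e\sqrt n\prod(s/n)f_1(x_i)$, since $s!\,e^s\le e\sqrt n\,s^s$.
- A cluster of size $m\in[2,\eta n)$ contributes at most $(enm^\beta)^{1/m}(m/n)\bar\phi(x_i)$ per point. For large $n$ this is at most $\eta'f_1(x_i)$. Indeed, $n^{1/m}m/n$ is at most $e\eta$ if $m\ge\log n$, and at most $n^{-1/2}\log n$ otherwise.
- There are at most $1/\eta$ other clusters. They contribute their fitted components and a factor $e^{o(n)}$.

Let $U$ consist of the fitted components in the last group and the background $(s/n+\eta')f_1$. We have shown that $g(\mathbf c)\le e^{o(n)}\prod_ih_U(x_i)$.

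For fixed $\eta$, the possible functions $\log h_U$ depend continuously on a parameter in a compact set and are bounded in absolute value by a multiple of $1+|x|^2$. The strong law holds uniformly over such a class [13]. The total mass of $U$ is $1+\eta'-t'/n$, so (11) gives

$$\Phi(U)\ge\Phi^*+t'/n-2\eta'$$

for large $n$. By Lemma 3, $U$ contains a core $u_1,\dots,u_K$, and the core lies in $V$. Adding the members of $U\setminus V$ to $V$ one at a time, we get $\Phi(U)\le\Phi(V)-(t-t')/(2n)$ from (6) and (10). Thus

$$\Phi^*-\Phi(V)+\frac t{2n}\le2\eta'.$$

Letting $\eta\to0$ along a sequence shows that $t/n\to0$ and $\Phi(V)\to\Phi^*$.

*Removing the small clusters.* Suppose that $t\ge1$. Let there be $\ell\le1/\eta_0$ large clusters and $k'=k-\ell\le t$ others. Form $\mathbf c'$ by moving each $i\in T$ to the core cluster with the largest $u_j(x_i)$. We claim that

$$\frac{g(\mathbf c)}{g(\mathbf c')}\le C^t\prod_{i\in T}\frac tnH(x_i). \tag{12}$$

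Over the small clusters, the arithmetic–geometric mean inequality gives $\prod(n_l/t)^{n_l}\le\prod(n_l/t)\le1/k'!$. We bound $L(\mathbf c')$ from below by keeping the old weights and parameters of the large clusters. Since $\max_ju_j\ge p_*/\omega$, this yields

$$k'!\,\frac{L(\mathbf c)}{L(\mathbf c')}\le\prod_{i\in T}\frac tnH(x_i).$$

This proves (12) for penalized classification likelihood. For (2), use in addition $k!/\ell!\le k'!(\ell+1)^t$, the bounds on $D_m$ in (3), and $C_1(\ell,n)\le C_1(k,n)$. The last inequality holds because $k\le n/4$ for large $n$.

For (5), the factors $\lambda$ and $\gamma$ contribute at most $C^t$ to the ratio, and the weights are treated as above. A core parameter $\hat\theta_j$ is interior to $\Theta$, so it consists of the sample mean and covariance of its cluster. The posterior of that cluster is therefore proportional to $\exp(-n_j\mathrm{KL}(\phi_{\hat\theta_j}\|\phi_\theta))\,d\nu(\theta)$. By compactness there is $\zeta>0$ such that a divergence at most $\zeta$ implies $\phi_\theta\ge\phi_{\hat\theta_j}/\omega$. The prior probability of a divergence at most $\zeta/2$ is bounded below. So for large $n$ the posterior probability of a divergence at most $\zeta$ exceeds $1/2$. Adding a set $T_j$ to the cluster thus multiplies $F$ by at least $\frac12\prod_{i\in T_j}(\phi_{\hat\theta_j}/\omega)(x_i)$. This proves (12) for (5) as well.

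The right side of (12) is at most $\big(\frac Cn\sum_{i\in T}H(x_i)\big)^t$. For every $b>0$,

$$\frac1n\sum_{i\in T}H(x_i)\le\frac{bt}n+\frac1n\sum_{i=1}^nH(x_i)\mathbf 1\{H(x_i)>b\}.$$

Since $t/n\to0$ and $\int pH<\infty$, the left side tends to zero. Hence $g(\mathbf c)<g(\mathbf c')$ for large $n$, a contradiction. So $t=0$ eventually.

The fitted families now have at most $1/\eta_0$ members, with masses in $[\eta_0,1]$, and their values of $\Phi$ tend to $\Phi^*$. By compactness and continuity of $\Phi$, any size that occurs infinitely often is the size of an optimal family. □

## 5. The number of selected clusters at large separation

We call a shape *recovered* if there is $B$ such that, in every $B$-admissible setting, almost surely $\hat k_n=K$ for all large $n$. We call it *overfitted* if there is $B$ such that, in every $B$-admissible setting with $\sigma\le1/(BR)$, almost surely $\hat k_n>K$ for all large $n$.

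**Theorem 2.**

*a) Every shape with $K\le3$ is recovered.*

*b) If $d\le3$ or $K=4$, then Lebesgue almost every shape is recovered.*

*c) If $d\ge4$ and $K\ge5$, then the overfitted shapes contain a nonempty open set.*

For equal covariances we can say more. Measure distances in the metric of the common covariance, and let $d_0$ be the dimension of the affine hull of the centres. The centres are *nondegenerate* if, for every point, the centres nearest to it are affinely independent. This says that their Delaunay subdivision is a triangulation.

Five affinely independent centres form an *exposed set* if all other centres lie outside the smallest sphere through them, at distinct distances from its midpoint.

**Theorem 3.** *Suppose that $\Sigma_1=\dots=\Sigma_K$.*

*a) If $d_0\le3$ and the centres are nondegenerate, then the shape is recovered.*

*b) If $d_0\ge4$, or if the weights are equal and the centres are degenerate, then the shape is overfitted.*

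*c) If the centres are nondegenerate and have $N\ge1$ exposed sets, then the shape is overfitted with $\hat k_n\ge K+N$.*

For equal weights, a) and b) cover all configurations. For example, four equal spherical clusters at the corners of a square are overfitted. For almost every small perturbation of the vertices of a regular simplex, all $\binom K5$ sets of five centres are exposed. Ten such clusters in $\mathbb R^9$ are therefore divided into at least $262$.

**Theorem 4.** *For every shape there is $B$ such that, in every $B$-admissible setting with $\sigma\ge B/R$, almost surely $\hat k_n=K$ for all large $n$.*

The proofs compare the largest gain with one. The number $\kappa_r$ in (1) is the maximum of the Gamma$(2+r/2)$ density. It decreases with $r$, since convolution cannot raise the maximum of a density. The first values are as follows.

| $r$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
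| $\kappa_r$ | 0.3679 | 0.3084 | 0.2707 | 0.2441 | 0.2240 |
| $(r+1)\kappa_r$ | 0.368 | 0.617 | 0.812 | 0.976 | 1.120 |

Stirling's bound $\kappa_r\ge e^{-1/(12s)}/\sqrt{2\pi s}$ shows that $(r+1)\kappa_r>1.1$ for all $r\ge4$. With the table, it also shows that $(r+2)\kappa_r>1$ for all $r\ge2$.

**Lemma 5.** *Write $z=(z',z'')$ with $z'\in\mathbb R^r$. If $q(z)=-\frac12|z'-b|^2+\tilde q(z'')$, then $\mathbb E\psi(q(Z))\le\kappa_r$. Equality holds for $q(z)=1+\frac r2-\frac12|z'|^2$.*

*Proof.* A noncentral chi-square variable is distributed as a central one plus an independent Poisson sum of exponential variables. Hence $q(Z)$ is distributed as $W-Y$, where $Y$ is Gamma$(r/2)$ and $W$ is independent of $Y$. The function $\psi$ is the Gamma$(2)$ density. So $\mathbb E\psi(w-Y)$ is the Gamma$(2+r/2)$ density at $w$, which has its maximum $\kappa_r$ at $w=1+r/2$. □

The next lemma describes every component whose gain is close to one or larger.

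**Lemma 6.** *Consider a sequence of $B$-admissible settings with $B\to\infty$, and in each a component $v$ with $G(v)\ge0.99$. Put $y=\mu/R$. Along a subsequence there is a set $J\subset\{1,\dots,K\}$ with the following properties.*

*a) The polynomials $q_j$, $j\in J$, converge. The matrix $S$ converges to a matrix $S_\infty$, and $r=\dim\ker S_\infty$ satisfies $|J|\kappa_r\ge0.99$.*

*b) For $i,j\in J$ we have $S\nabla Q_j(y)=O(1/R)$ and $Q_i(y)-Q_j(y)=O(1/R^2)$.*

*c) If the covariances are equal, there is a point whose nearest centres include all $a_j$, $j\in J$.*

*Proof.* Pass to a subsequence along which each $q_j$ either converges or diverges in norm. Let $J$ index the convergent ones. By (8) and Lemma 2, $J$ is nonempty. The quadratic term in (7) then shows that $S$ is bounded, so we may assume that it converges.

Split $z$ into its part $z'$ in $\ker S_\infty$ and its orthogonal part $z''$. By (7), the limit of each $q_j$, $j\in J$, has the form in Lemma 5. The other indices contribute $o(1)$ to the right side of (8). This proves a).

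Part b) holds because the linear coefficient of $q_j$ is $RS\nabla Q_j(y)$, and

$$q_i(0)-q_j(0)=R^2\big(Q_i(y)-Q_j(y)\big)+O(1).$$

For c), suppose that along a further subsequence $Q_i(y)\le Q_j(y)-\xi$ for some $i$, some $j\in J$ and a fixed $\xi>0$. The difference $q_i-q_j$ is affine with gradient $O(R)$. So $q_i(z)\to-\infty$ for every $z$. The first integrand in (8) is bounded by $K/e$ and tends to zero, which contradicts $G(v)\ge0.99$.

Hence the nonnegative function $\max_{j\in J}\max_i(Q_j-Q_i)$ has infimum zero. It is a maximum of finitely many affine functions, so it attains its infimum. □

In the opposite direction, we construct a component with gain above one.

**Lemma 7.** *Fix $d$ and $K$. Let $m\kappa_r>1$ and $\Lambda\ge1$. There are $\tau,\gamma>0$ with the following property. Suppose that $R\ge1/\tau$, and that $|a_j|\le\Lambda$ and $\|\Sigma_j^{-1}-I\|\le\tau$ for all $j$. Let $|x_0|\le\Lambda R$, and let $E$ be a subspace of dimension $r$. Assume that*

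- *for $m$ indices $j$, we have $p_j(x_0)=p_*(x_0)$ and $\nabla\log p_j(x_0)\in E$;*
- *for every other index $i$, either $\nabla\log p_i(x_0)\in E$ or $p_i(x_0)\le e^{-R^2/\Lambda}p_*(x_0)$.*

*Let $v$ be the multiple of a Gaussian density that has mean $x_0$, standard deviation $\tau/R$ along $E$ and $1$ along $E^\perp$, and $v(x_0)=e^{1+r/2}p_*(x_0)$. Then*

$$\frac1{|v|}\int_{|x-x_0|\le\sqrt R}p\log_+\frac v{p_*}\ \ge\ 1+\gamma. \tag{13}$$

*Proof.* Take any sequence of such data with $\tau\to0$, rotated so that $E$ is fixed. Let $z'$ be the projection of $z$ on $E$. If $\nabla\log p_j(x_0)\in E$, then (7) gives

$$q_j(z)=q_j(0)-\tfrac12|z'|^2+O(\tau)(1+|z|^2).$$

Here $q_j(0)\ge1+r/2$, with equality for at least $m$ indices. For each remaining index, $q_i(z)\ge R^2/\Lambda-O(R)|z|-|z|^2/2\to\infty$.

So the first integrand in (8) has lower limit at least $m\psi(1+r/2-|z'|^2/2)$. Each fixed $z$ eventually satisfies $|Sz|\le\sqrt R$. By Fatou's lemma and Lemma 5, the left side of (13) has lower limit at least $m\kappa_r>1$. □

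We use two consequences of (6) and Lemma 4, valid for large $B$. Choose a core in an optimal family, and call the other members *extra*. Removing an extra component $u$ cannot increase $\Phi$, so

$$G(u)\ge0.99. \tag{14}$$

Conversely, if some component satisfies (13), then adding it to a core increases $\Phi$, so a core alone is not optimal. The function $v$ of Lemma 7 is a component when $\sigma\le1/(BR)$ and $B$ is large. This remains true after a fixed linear change of coordinates, which preserves gains.

*Proof of Theorems 2 a), 2 b), 3 a) and 4.* Suppose that one of these claims fails. By Theorem 1 and (14), there is then a sequence as in Lemma 6. Since $\kappa_r\le1/e$, we have $|J|\ge3$.

The centres are distinct, so $\max_{j\in J}|\nabla Q_j(y)|\ge c$. By Lemma 6 b), the smallest eigenvalue of $S$ is $O(1/R)$. This contradicts $\sigma\ge B/R$ and proves Theorem 4. It also shows that $r\ge1$. As $3\kappa_1<0.99$, Theorem 2 a) follows.

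Suppose next that the covariances are equal and the centres nondegenerate. By Lemma 6 c), the centres indexed by $J$ are affinely independent. By Lemma 6 b), the vectors $\Sigma_1^{-1}(a_i-a_j)$, $i,j\in J$, lie in $\ker S_\infty$. Hence $r\ge|J|-1$. Lemma 6 a) and the table then force

$$|J|\ge5. \tag{15}$$

This is impossible if $d_0\le3$, which proves Theorem 3 a).

For Theorem 2 b), call a shape *generic* if it has two properties. First, whenever the values $Q_j(y)$ agree for $j$ in some index set, the corresponding gradients $\nabla Q_j(y)$ are affinely independent. Second, the same holds at every $y\ne0$ for the forms $\frac12y^T\Sigma_j^{-1}y$.

Almost every shape is generic. To see this, replace each $\Sigma_j$ by $e^{s_j}\Sigma_j$. For an index set $J'$ with at least two elements and $j_0\in J'$, the rescaled functions agree exactly where

$$\log\big(Q_j(y)/Q_{j_0}(y)\big)=s_j-s_{j_0}\qquad(j\in J'\setminus\{j_0\}).$$

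The left side is a smooth map away from the centres indexed by $J'$, and agreement cannot occur at those centres. By Sard's theorem, the right side is a regular value for almost every $s$. This is the required independence. The same argument applies to the forms on $\mathbb R^d\setminus\{0\}$. The nongeneric shapes form a semialgebraic, hence measurable, set, and Fubini's theorem shows that it is null.

Now let the shape be generic. Along a subsequence, either $y$ converges, or $|y|\to\infty$ and $y/|y|$ converges. Pass to the limit in Lemma 6 b), in the second case after dividing the two relations by $|y|$ and $|y|^2$. In both cases $\ker S_\infty$ contains $|J|$ affinely independent vectors. So $|J|-1\le r\le d$, and (15) follows again. It requires $K\ge5$ and $d\ge4$. □

*Proof of Theorem 3 b).* Change coordinates so that $\Sigma_j=I$. Let $\mathcal H$ be the affine hull of the means $Ra_j$, and let $E$ be its direction space. At points of $\mathcal H$, all the gradients $\nabla\log p_j$ lie in $E$.

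Start at a point of $\mathcal H$, and consider the indices whose $p_j$ are maximal there. If their means do not span $\mathcal H$, move within $\mathcal H$ orthogonally to the differences of these means. The ties persist, and in one of the two directions a further $p_i$ eventually becomes maximal. Repeating this, we reach a point $x_0$ where $m$ functions are maximal and their means span $\mathcal H$. Thus $m\ge d_0+1$. The ties give $(a_i-a_j)^Tx_0=O(R)$ for these indices, so $|x_0|=O(R)$.

If $d_0\ge4$, then $m\kappa_{d_0}>1$. If the weights are equal and the centres degenerate, start at the projection on $\mathcal H$ of a point whose nearest means are affinely dependent. The final set of means is then dependent too, so $m\ge d_0+2$. Degeneracy requires $d_0\ge2$, so again $m\kappa_{d_0}>1$.

In both cases Lemma 7 applies with $r=d_0$. Every optimal family therefore has more than $K$ members, and Theorem 1 gives the claim. □

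*Proof of Theorem 2 c).* Start from a shape with equal weights, $\Sigma_j=I$, nondegenerate centres and $d_0\ge4$. The preceding construction gives a point $y_0$ in the affine hull of the centres with exactly $d_0+1$ nearest centres. Let $J$ index them. Consider the following equations in $y$ and $(\xi_j)_{j\in J}$:

$$R^{-2}\log p_j(Ry)\ \text{ is the same for all }j\in J,\qquad \sum_{j\in J}\xi_j\nabla Q_j(y)=0,\qquad\sum_{j\in J}\xi_j=1.$$

They depend smoothly on the shape and on $R^{-2}$. At the starting shape and $R^{-2}=0$, they are solved by $y_0$ and its barycentric coordinates.

The Jacobian there is nonsingular. Indeed, the linearized equations say that $\dot y$ is orthogonal to all $a_i-a_j$, $i,j\in J$, and that $\dot y=\sum\dot\xi_ja_j$ with $\sum\dot\xi_j=0$. These force $\dot y=0$ and then $\dot\xi=0$.

By the implicit function theorem, there is a solution $y$ near $y_0$ for all nearby shapes and all large $R$. At $x_0=Ry$, the $d_0+1$ functions $p_j$, $j\in J$, are equal. Their logarithmic gradients are linearly dependent, so they lie in a subspace of dimension $d_0$. The other $p_i$ are smaller by a factor of at least $e^{cR^2}$. Lemma 7 thus applies throughout a small enough neighbourhood of the starting shape, and Theorem 1 finishes the proof. □

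*Proof of Theorem 3 c).* Again take $\Sigma_j=I$. There is $C$ such that, for large $B$, every extra component $u$ of an optimal family has a set $I(u)$ of five indices with $\|q_j\|\le C$. Otherwise we could apply Lemma 6 to a sequence in which at most four of the $q_j$ stay bounded, contradicting (15).

Let $J$ be an exposed set, and let $y_J$ be the midpoint of its sphere. The affine hull of its five means contains a point $x_0=Ry_J+O(1/R)$ where the $p_j$, $j\in J$, are equal. Lemma 7 applies there with $m=5$ and $r=4$. It gives a component $v$ that satisfies (13) on the ball $O$ of radius $\sqrt R$ about $x_0$.

Let $u$ be an extra component with $I(u)\ne J$. The centres in $I(u)$ are not equidistant from $y_J$. So for some $i,j\in I(u)$ we have $|\log(p_j/p_i)|\ge cR^2$ on $O$. In the coordinates $x=\mu+Sz$ of $u$, this logarithm is the affine function $q_i-q_j$, whose coefficients are bounded. Hence $|z|\ge cR^2$ on $O$, and there

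$$u(x)=e^{q_j(0)}p_j(\mu)\,e^{-|z|^2/2}\le Ce^{-cR^4}.$$

The maximum $h'$ of the core is at least $e^{-CR^2}$ on $O$. Thus $u<h'$ on $O$ for large $B$.

If no extra component of an optimal family $U$ had $I(u)=J$, then $h_U=h'$ on $O$. By (13) and Lemma 4 we would have $G(v\mid h_U)>1$, contradicting optimality. So each exposed set has its own extra component, and $U$ has at least $K+N$ members. Apply Theorem 1. □

## 6. Discussion

The overfitting in Theorems 2 and 3 shortens the code by an amount proportional to $n$. No penalty of order $o(n)$ per cluster removes it. It also differs from the inconsistency of the Dirichlet process posterior on the number of clusters [14]. That inconsistency occurs already in dimension one, where Theorem 2 shows that the MAP partition is generically correct in our settings.

The lower bound $\sigma$ is usually introduced only to make the NML exist. Theorems 3 and 4 show that it can decide consistency. For equal covariances and $d_0\ge4$, the criterion is consistent when $\sigma R$ is large and inconsistent when $\sigma R$ is small. A component that meets such a bound can still be much narrower than every true cluster.

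Our results concern criteria maximized over partitions, with full covariance matrices in a compact range. They do not cover the original ICL [4], which uses the mixture maximum likelihood estimate. The constant $B$ comes from compactness arguments and is not explicit. By Theorem 1, the spurious clusters together hold at most a fraction $Ke^{-c_0R^2}$ of the data. Finding the separations and sample sizes at which they first appear remains open.

## References

[1] P. Kontkanen, P. Myllymäki, W. Buntine, J. Rissanen, H. Tirri, An MDL framework for data clustering, in: Advances in Minimum Description Length, MIT Press, 2005.

[2] P. Luosto, P. Kontkanen, K. Luosto, The normalized maximum likelihood distribution of the multinomial model class with positive maximum likelihood parameters, University of Helsinki, 2012.

[3] S. Hirai, K. Yamanishi, Normalized maximum likelihood coding for exponential family with its applications to optimal clustering, arXiv:1205.3549.

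[4] C. Biernacki, G. Celeux, G. Govaert, Assessing a mixture model for clustering with the integrated completed likelihood, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000) 719–725.

[5] M. Bertoletti, N. Friel, R. Rastelli, Choosing the number of clusters in a finite mixture model using an exact integrated completed likelihood criterion, arXiv:1411.4257.

[6] J. Tabor, P. Spurek, Cross-entropy clustering, arXiv:1210.5594.

[7] Ł. Rajkowski, Analysis of the maximal posterior partition in the Dirichlet process Gaussian mixture model, arXiv:1606.03275.

[8] P. Bryant, J. A. Williamson, Asymptotic behaviour of classification maximum likelihood estimates, Biometrika 65 (1978) 273–281.

[9] M. T. Gallegos, G. Ritter, Strong consistency of k-parameters clustering, J. Multivariate Anal. 117 (2013) 14–31.

[10] J.-P. Baudry, Estimation and model selection for model-based clustering with the conditional classification likelihood, Electron. J. Stat. 9 (2015) 1041–1077.

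[11] E. Gassiat, R. van Handel, Consistent order estimation and minimal penalties, IEEE Trans. Inform. Theory 59 (2013) 1115–1128.

[12] B. G. Lindsay, The geometry of mixture likelihoods: a general theory, Ann. Statist. 11 (1983) 86–94.

[13] R. I. Jennrich, Asymptotic properties of non-linear least squares estimators, Ann. Math. Statist. 40 (1969) 633–643.

[14] J. W. Miller, M. T. Harrison, Inconsistency of Pitman–Yor process mixtures for the number of components, J. Mach. Learn. Res. 15 (2014) 3333–3370.
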